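# Distributed Optimization via Fixed-time Convergent Flows: A Short Proof from One Dissipation Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of agents can minimize a sum of private objective functions in a fixed time, using only first-order information from neighbors. Garg and Baranwal proved this for team objectives that are strongly convex or satisfy the Polyak–Łojasiewicz (PL) inequality. This paper gives a short, self-contained proof of their theorem, with the same protocol, gain condition and settling times. A single scalar estimate covers gradient estimation, consensus and descent. A single identity accounts for both the coupling between agents and the disturbance acting on them. The proof uses no stability theorem, Hessian or radial unboundedness, and it applies to sliding solutions.

**Keywords:** distributed optimization; fixed-time convergence; Polyak–Łojasiewicz inequality; average tracking

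## 1 Introduction

In distributed optimization, $N$ agents on a communication network cooperate to solve

$$
\min_{x\in\mathbb R^d}\ F(x)=\sum_{i=1}^N f_i(x), \tag{1}
$$

where $f_i$ is known to agent $i$ alone. When the agents are continuous-time systems, one can ask that they reach the minimizer exactly in finite time [2]. One can further ask for a bound on that time that does not involve the initial state [3].

Garg and Baranwal [1, Theorem 1] obtained such a fixed-time guarantee for strongly convex and for gradient-dominated $F$. Their protocol combines signum-based average tracking [4], power-law consensus [5] and a rescaled gradient flow [6]. Their proof uses ten lemmas and an appendix. It contains three separate Lyapunov computations, each concluded by Polyakov's stability theorem [3].

The closest other arguments known to us are the robust consensus proofs in [7, Theorem 6] and [8, Theorem 2]. They treat scalar states and bound the disturbance through the spectral gap. On a path this requires a gain of order $N^{3/2}$, whereas [1] needs only order $N$, so they do not give the theorem of [1]. Zou et al. [9] treat constrained problems with a gradient-dominated objective on switching networks; we make no comparison with their proof.

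This paper simplifies the proof in [1] in three ways.

- **One estimate gives every settling time.** The spectral gap and the PL inequality both say that a sum of squares dominates an energy. Lemma 1 turns this property into a settling time by one integration along the given trajectory.
- **One identity handles the network.** The coupling and the disturbance are merged into a single antisymmetric interaction between pairs of agents. This gives the motion of the mean and the decay of the disagreement together. It replaces Lemmas 3, 4 and 8–10 and Appendix A of [1].
- **The Hessian argument is removed.** The function $F-F^*$, suitably scaled, gives exactly the settling time that [1] obtains by differentiating $\|\nabla F\|^2$.

The elementary ingredients are not new. The order of the three stages, the two energies, the path bound and the power-sum inequalities all occur in [1]. Computing a settling time by separation of variables is classical (see [2, 10]), as is the passage from strong convexity to the PL inequality [11]. Our contribution is the shorter argument built from them.

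**A note on mathematical notations.** The norm $\|\cdot\|$ is Euclidean, and $\bar y=\frac1N\sum_i y_i$. A sum $\sum_{i,j}$ runs over all $N^2$ ordered pairs. For $r\ge0$, put $\operatorname{sign}^r(y)=y\|y\|^{r-1}$ and $\operatorname{sign}^r(0)=0$, and write $\operatorname{sign}=\operatorname{sign}^0$. Thus $y^\top\operatorname{sign}^r(y)=\|y\|^{1+r}$. "Absolutely continuous" always means on compact intervals, and relations involving time derivatives hold almost everywhere.

## 2 Problem Formulation and Preliminaries

### 2.1 Problem statement

There are $N\ge2$ agents, with states $x_i\in\mathbb R^d$ and dynamics $\dot x_i=u_i$. Their communication graph has adjacency matrix $[a_{ij}]$, where $a_{ij}\in\{0,1\}$ and $a_{ii}=0$. Each $f_i$ is differentiable. The sum $F$ is continuously differentiable and has a unique minimizer $x^*$, with value $F^*$.

**Assumption 1.** The graph is undirected and connected.

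The goal is to have $x_1=\dots=x_N=x^*$ from a fixed time onward, with each $u_i$ computed from the data of agent $i$ and its neighbors.

### 2.2 Preliminaries

Let $\lambda_2>0$ be the second smallest eigenvalue of the graph Laplacian. Its Rayleigh quotient characterization [12], summed over the $d$ coordinates, states that

$$
\frac12\sum_{i,j}a_{ij}\|y_i-y_j\|^2\ \ge\ \lambda_2\sum_i\|y_i-\bar y\|^2
\qquad\text{for all } y_1,\dots,y_N\in\mathbb R^d. \tag{2}
$$

**Lemma 1 (Dissipation estimate).** *Let $b_1,b_2,c>0$, $m\in\mathbb N$ and $0<r_2<1<r_1$, and put $\kappa_j=(1+r_j)/2$. Let $V:[t_0,\infty)\to[0,\infty)$ be absolutely continuous. Suppose that at almost every time there are numbers $z_1,\dots,z_m\ge0$ with*

$$
\sum_e z_e^2\ge cV,\qquad \dot V\le-\sum_e\big(b_1z_e^{1+r_1}+b_2z_e^{1+r_2}\big).
$$

*Then $V(t)=0$ for all $t\ge t_0+\mathcal T$, where*

$$
\mathcal T=\frac{m^{\kappa_1-1}}{b_1c^{\kappa_1}(\kappa_1-1)}+\frac1{b_2c^{\kappa_2}(1-\kappa_2)}. \tag{3}
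$$

*Proof.* The map $s\mapsto s^{\kappa_1}$ is convex and $s\mapsto s^{\kappa_2}$ is subadditive. Applying these facts to the numbers $z_e^2$ gives

$$
-\dot V\ \ge\ \Psi(V):=b_1m^{1-\kappa_1}(cV)^{\kappa_1}+b_2(cV)^{\kappa_2}.
$$

In particular, $V$ is nonincreasing. If $V(t)>0$, we may therefore divide by $\Psi(V)$ on $[t_0,t]$ and integrate:

$$
t-t_0\le\int_{V(t)}^{V(t_0)}\frac{dv}{\Psi(v)}
<\int_1^\infty\frac{m^{\kappa_1-1}\,dv}{b_1(cv)^{\kappa_1}}+\int_0^1\frac{dv}{b_2(cv)^{\kappa_2}}=\mathcal T. \qquad\blacksquare
$$

## 3 Main results

The protocol of [1] is built from three odd maps:

$$
\begin{aligned}
G(y)&=y+\operatorname{sign}^{l_1}(y)+\operatorname{sign}^{l_2}(y),\\
\phi(y)&=p\big(\operatorname{sign}(y)+\gamma\operatorname{sign}^{\nu_1}(y)+\delta\operatorname{sign}^{\nu_2}(y)\big),\\
\psi(y)&=q\big(\operatorname{sign}(y)+\alpha\operatorname{sign}^{\mu_1}(y)+\beta\operatorname{sign}^{\mu_2}(y)\big).
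\end{aligned}
$$

Here $p,q,\alpha,\beta,\gamma,\delta>0$, the exponents $l_1,\nu_1,\mu_1$ exceed $1$, and $l_2,\nu_2,\mu_2\in(0,1)$.

**Assumption 2.** One of the following holds for all $x,y\in\mathbb R^d$.

- **(SC)** $F(y)\ge F(x)+\nabla F(x)^\top(y-x)+\frac k2\|y-x\|^2$, with a constant $k>0$.
- **(PL)** $\|\nabla F(x)\|^2\ge2\mu\,(F(x)-F^*)$, with a constant $\mu>0$.

These conditions follow from Assumptions 2 and 4 of [1], respectively. We define four times by substituting the following values in (3).

| Time | $m$ | $c$ | $b_1,\ b_2$ | $r_1,\ r_2$ |
|---|---|---|---|---|
| $T_{\rm p}$ | $N^2$ | $4\lambda_2$ | $p\gamma/2,\ p\delta/2$ | $\nu_1,\ \nu_2$ |
| $T_{\rm con}$ | $N^2$ | $4\lambda_2$ | $q\alpha/2,\ q\beta/2$ | $\mu_1,\ \mu_2$ |
| $T_{sc}$ | $1$ | $2$ | $k,\ k$ | $l_1,\ l_2$ |
| $T_{PL}$ | $1$ | $2\mu$ | $1,\ 1$ | $l_1,\ l_2$ |

The first two are the times in [1, Lemmas 8 and 10], with the unspecified constant $\tilde c$ there equal to $4\lambda_2$. Lemmas 6 and 7 of [1] assert only that $T_{sc}$ and $T_{PL}$ exist. The values above are the ones their proofs yield, after a factor of two in the PL case is corrected (see Appendix A).

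### 3.1 Centralized protocol

**Lemma 2 (Descent).** *Let $x$ be absolutely continuous, with $\dot x=-G(\nabla F(x))$ on $[t_0,\infty)$. Then $x(t)=x^*$ for $t\ge t_0+T_{sc}$ under (SC), and for $t\ge t_0+T_{PL}$ under (PL).*

*Proof.* Minimizing both sides of (SC) over $y$ gives (PL) with $\mu=k$, so (PL) holds in both cases. For $\xi>0$, put $V=\xi\,(F(x)-F^*)$ and $z=\|\nabla F(x)\|$. Then

$$
z^2\ge\frac{2\mu}{\xi}V,\qquad \dot V=-\xi\big(z^2+z^{1+l_1}+z^{1+l_2}\big).
$$

Apply Lemma 1 with $m=1$. The choice $\xi=1$ gives $T_{PL}$, and $\xi=\mu=k$ gives $T_{sc}$. $\blacksquare$

### 3.2 Distributed estimation of global parameters

Agent $i$ does not know $\nabla F$ and uses an estimate $N\theta_i$ in its place. The closed loop of [1] is

$$
\begin{aligned}
\dot\theta_i&=h_i+\sum_j a_{ij}\,\phi(\theta_j-\theta_i), & h_i&=\tfrac{d}{dt}\nabla f_i(x_i),\\
\dot x_i&=g_i+\sum_j a_{ij}\,\psi(x_j-x_i), & g_i&=-G(N\theta_i).
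\end{aligned} \tag{4}
$$

A *solution* is a trajectory on $[0,\infty)$ along which $x_i$, $\theta_i$ and $\nabla f_i(x_i)$ are absolutely continuous and (4) holds. To include sliding motions, we let $\operatorname{sign}(0)$ on an edge take any value in the unit ball, provided the two ends use opposite values. These constraints are preserved by limits and convex combinations, so Filippov's regularization of the signum terms is covered.

**Assumption 3.** The solution satisfies $\sum_i\theta_i(0)=\sum_i\nabla f_i(x_i(0))$, and $\|h_i-h_j\|\le\rho$ for all $i,j$ at almost every time.

The bound is Assumption 5 of [1]. The first condition follows from the initialization $\theta_i(0)=\nabla f_i(x_i(0))$ used in [1, Appendix A].

The two lines of (4) have the same form, and the next lemma serves for both.

**Lemma 3 (Agreement).** *Let Assumption 1 hold. Let $y_1,\dots,y_N$ be absolutely continuous on $[t_0,\infty)$, with*

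$$
\dot y_i=v_i+\sum_j a_{ij}\,\phi(y_j-y_i),\qquad \|v_i-v_j\|\le\rho,\qquad p\ge\tfrac{N-1}2\rho .
$$

*Then $\dot{\bar y}=\bar v$, and $y_i(t)=\bar y(t)$ for all $i$ and all $t\ge t_0+T_{\rm p}$.*

*Proof.* Write the dynamics as

$$
\dot y_i=\bar v+\sum_j w_{ij},\qquad w_{ij}=\frac{v_i-v_j}{N}-a_{ij}\,\phi(y_i-y_j)=-w_{ji}.
$$

Antisymmetry gives $\dot{\bar y}=\bar v$. For $V=\frac12\sum_i\|y_i-\bar y\|^2$, it also gives

$$
\dot V=\sum_{i,j}(y_i-\bar y)^\top w_{ij}=\frac12\sum_{i,j}(y_i-y_j)^\top w_{ij}.
$$

Put $z_{ij}=a_{ij}\|y_i-y_j\|$, and let $\sigma=\frac12\sum_{i,j}z_{ij}$ be the total length of the edges. Each of the $N(N-1)$ ordered pairs $i\ne j$ is joined by a simple path, so $\|y_i-y_j\|\le\sigma$. Hence

$$
\dot V\le\Big(\frac{N-1}2\rho-p\Big)\sigma-\frac p2\sum_{i,j}\big(\gamma z_{ij}^{1+\nu_1}+\delta z_{ij}^{1+\nu_2}\big). \tag{5}
$$

The first term is nonpositive, and $\sum_{i,j}z_{ij}^2\ge4\lambda_2V$ by (2). Lemma 1 now applies with the first row of the table. $\blacksquare$

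**Theorem 1 (Fixed-time distributed optimization; [1, Theorem 1]).** *Let Assumptions 1 and 2 hold, and let $p\ge\frac{N-1}2\rho$. Every solution of (4) satisfying Assumption 3 has $x_i(t)=x^*$ for all $i$ and all $t\ge T$, where*

$$
T=T_{\rm p}+T_{\rm con}+T_{sc}\ \text{ under (SC)},\qquad T=T_{\rm p}+T_{\rm con}+T_{PL}\ \text{ under (PL)}.
$$

*Proof.* Apply Lemma 3 with $(y,v)=(\theta,h)$. Integrating $\dot{\bar\theta}=\bar h$ from the initial condition gives $N\bar\theta=\sum_j\nabla f_j(x_j)$ at all times. Also, $\theta_i=\bar\theta$ for $t\ge T_{\rm p}$.

From time $T_{\rm p}$ on, the $g_i$ therefore coincide. Apply Lemma 3 again, with $(y,v)=(x,g)$, $t_0=T_{\rm p}$, $\rho=0$, and $\psi$ in place of $\phi$. It gives $\dot{\bar x}=\bar g$, and $x_i=\bar x$ for $t\ge T_{\rm p}+T_{\rm con}$.

From that time on, $N\theta_i=\nabla F(\bar x)$, so $\dot{\bar x}=-G(\nabla F(\bar x))$. Lemma 2 finishes the proof. $\blacksquare$

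The following remarks are not needed for the theorem.

**Remark 1 (Switching graphs).** Inequality (5) is pointwise in time, and $V$ does not depend on the graph. The theorem therefore holds under any measurable switching among connected graphs, with $\lambda_2$ replaced by its least value. This proves the extension stated in [1, Remark 4].

**Remark 2 (Role of the spectrum).** Inequality (2) and the power-sum step in Lemma 1 serve only to reproduce the constants of [1]. To obtain some fixed time, keep only the longest edge in (5), of length $z$. Since $\|y_i-\bar y\|\le Nz$, Lemma 1 applies with $m=1$ and $c=2/N^3$.

**Remark 3 (Dependence on $N$).** The factor $N^{\nu_1-1}$ in $T_{\rm p}$ can be replaced by an additive logarithm. In Lemma 1, put $u=cV$. Since also $z^{1+r_1}+z^{1+r_2}\ge z^2$, we have

$$
-\dot u\ge c\min\{b_1,b_2\}\,\max\{u^{\kappa_2},\ u,\ m^{1-\kappa_1}u^{\kappa_1}\}.
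$$

Integrate as before, using the three terms on $(0,1)$, $(1,m)$ and $(m,\infty)$, respectively. This shows that $T_{\rm p}$ may be replaced by

$$
\frac{1}{p\lambda_2\min\{\gamma,\delta\}}\Big(\frac1{1-\nu_2}+\ln N+\frac1{\nu_1-1}\Big).
$$

The corresponding bound holds for $T_{\rm con}$.

## 4 Discretization of the protocol

A separate result, [1, Theorem 2], concerns the Euler discretization of (4). We neither use nor reprove it, but we note that its step size cannot be chosen independently of the initial state.

Take $d=1$ and $f_i(x)=x^2/(2N)$, and start all agents at $x_i=N\theta_i=s$. An Euler step of size $\eta$, with $\operatorname{sign}(0)=0$, preserves these equalities and replaces $s$ by

$$
s^+=s\big(1-\eta-\eta|s|^{l_1-1}-\eta|s|^{l_2-1}\big).
$$

If $\eta|s|^{l_1-1}\ge3$, then $|s^+|\ge2|s|$, and the iterates diverge. This obstruction for superlinear vector fields is known; see [13, 14].

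## 5 Conclusions

The fixed-time theorem of Garg and Baranwal follows from one scalar estimate, applied in turn to the disagreement of the gradient estimates, the disagreement of the states, and the optimality gap. The argument recovers the original gain condition and settling times without convexity of the local objectives, second derivatives or radial unboundedness. Like the original, it assumes a bound on $h_i-h_j$ along the trajectory. Replacing that bound by a condition on the problem data is a natural next step.

## Appendix A. Two points about the original statement

**The constant in the PL case.** The proof of [1, Lemma 7] first derives a differential inequality with the constant $2\mu$, and then writes $4\mu$ in the next line. The settling time computed from $4\mu$ would be false. Take $F(x)=x^2/8$ on $\mathbb R$, with $\mu=1/4$, $l_1=3/2$ and $l_2=1/2$. Formula (3) with $c=4\mu$ gives $8$. But $s=|x|/4$ obeys $\dot s=-\frac14(s+s^{3/2}+s^{1/2})$. As $|x(0)|\to\infty$, the true settling time therefore tends to

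$$
4\int_0^\infty\frac{ds}{s+s^{3/2}+s^{1/2}}=\frac{16\pi}{3\sqrt3}>8 .
$$

This is why the table uses $2\mu$.

**The bound $\rho$.** We state Assumption 3 for an individual solution. This covers the reading in which one $\rho$ serves all initial states, but that reading is vacuous. Indeed, integrating $h_i-h_j$ over $[0,T]$ and using Theorem 1 gives

$$
\|\nabla f_i(x_i(0))-\nabla f_j(x_j(0))\|\le\rho T+\|\nabla f_i(x^*)-\nabla f_j(x^*)\|.
$$

If this held for all initial states, varying $x_i(0)$ with $x_j(0)$ fixed would show that every $\nabla f_i$ is bounded. By (PL), $F$ would then be bounded, which contradicts each of Assumptions 2 and 4 of [1]. Thus $T$ is uniform over the solutions that obey a given bound $\rho$, both here and in [1].
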